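# The maximal partial correlation test with dependent covariates: a necessary and sufficient condition for its null distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal absolute partial correlation between a response and the inactive covariates is a convenient statistic for deciding when variable selection should stop. For independent Gaussian covariates, Gong, Zhang and Liu derived its null distribution as the dimension tends to infinity, uniformly in the sample size. We determine exactly which covariance structures preserve this result. It remains true if and only if the maximum absolute coordinate of a single Gaussian vector, having the partial correlation matrix of the inactive covariates, obeys the same Gumbel law as under independence. Equivalently, the expectation of that maximum must be within $o\{(\ln N)^{-1/2}\}$ of its value under independence, where $N$ is the number of inactive covariates. No sparsity, mixing, sign or eigenvalue condition is imposed. We also give an error bound that is free of the sample size, and we apply the criterion to well-conditioned, equally correlated and block correlated covariates.

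*Keywords:* Gaussian comparison, High-dimensional testing, Maximal absolute correlation, Noise stability, Variable selection.

## 1. Introduction

When a regression has many more candidate predictors than observations, some predictors will be strongly correlated with the response by chance. A selection procedure must separate such correlations from real signals. To calibrate it, one needs the null distribution of the largest correlation. Since the dimension $p$ may be huge while the sample size $n$ is small, approximations that require no relation between $n$ and $p$ are especially useful.

Zhang [19] obtained such an approximation for the maximal sample correlation between a response and independent Gaussian covariates. Gong, Zhang and Liu [9, Theorem 1] extended it to partial correlations given a set of active covariates, and built a stopping rule on it. In both papers the limit holds as $p\to\infty$, uniformly over all admissible $n$. For equally correlated covariates, [9] proposes an approximation without a limit theorem, and other correlation structures are examined there by simulation.

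Results for dependent covariates are available at the two ends of the range of $n$. For fixed $n$, Hero and Rajaratnam [10] and Firouzi et al. [8] proved Poisson-type limits for correlation screening under sparsity or weak dependence assumptions. For $n$ larger than a power of $\ln p$, Fan et al. [7] developed Gaussian and bootstrap approximations under a general covariance matrix. Recent large-sample results for maxima of studentized statistics include [20, 21]. The related problem of the largest entry of a sample correlation matrix has been treated for particular dependence structures; see, e.g., [11]. For the maximum of a Gaussian vector there is a classical theory, beginning with Berman [3] and Mittal and Ylvisaker [12]; see [5] for a recent two-sided version. None of these results identifies the covariance matrices for which the limit in [9] holds uniformly in $n$.

In this paper we identify them. We show that the independence approximation is accurate for all sample sizes as soon as it is accurate in the Gaussian limit $n=\infty$. The result has three main features.

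(i) The condition is necessary and sufficient, so the assumption on the covariance matrix cannot be weakened further.

(ii) The full uniformity of [9] is retained, down to one degree of freedom, with an explicit order for the error.

(iii) Every theorem giving the usual Gumbel limit for the maximum absolute value of a Gaussian vector now applies to the test. This includes cases where the pairwise comparison bound behind Berman's condition diverges.

Our proof builds on several earlier ideas. We extend Neeman's multivariate version [14] of Borell's noise stability theorem [4] to correlations of both signs, using the interpolation of Mossel and Neeman [13]. We then show that a Gumbel limit forces most correlations to be small, by a reweighting argument suggested by Shamov's treatment of Gaussian multiplicative chaos [17]. For very small samples we use Bang's lemma [2], in the volume-preserving form found in Bakaev and Polyanskii [1].

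Section 2.1 introduces the test. The main theorems are stated in Section 2.2, and specific covariance structures are treated in Section 2.3. Section 3 discusses the scope of the results. All proofs are in the Appendix.

## 2. Global test with dependent covariates

### 2.1. Global null and test statistic

Consider $n$ independent observations from the linear model
$$Y=\mathbf X^\top\boldsymbol\beta+\varepsilon ,$$
where $\mathbf X=(X_1,\dots,X_p)^\top$ is Gaussian with a nonsingular covariance matrix. The noise $\varepsilon$ is independent of $\mathbf X$ and has a density, not necessarily Gaussian. Let $\mathcal M$ be a non-random candidate set of size $s\le n-3$. The null hypothesis is
$$\mathcal H_0:\ \beta_j=0\ \text{ for all } j\notin\mathcal M .$$
Let $P_{\mathcal M}$ be the projection onto the span of the constant vector and the columns $\mathbf x_j$, $j\in\mathcal M$. With $\mathbf r_j=(I-P_{\mathcal M})\mathbf x_j$ and $\mathbf r=(I-P_{\mathcal M})\mathbf y$, the test statistic is
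$$R_{\mathcal M}=\max_{j\notin\mathcal M}\frac{|\langle\mathbf r_j,\mathbf r\rangle|}{\|\mathbf r_j\|\,\|\mathbf r\|}.$$

Put $N=p-s$ and $\nu=n-s-2$, and label the inactive covariates $1,\dots,N$. Let $\Gamma$ be their population partial correlation matrix given $X_{\mathcal M}$. Let $G_j=(Z_j,W_j)\in\mathbb R\times\mathbb R^\nu$, $j\le N$, be centered jointly Gaussian vectors with $\operatorname{cov}(G_i,G_j)=\Gamma_{ij}I_{\nu+1}$. In particular, $Z=(Z_1,\dots,Z_N)\sim\mathcal N(0,\Gamma)$. Throughout, $\xi_1,\dots,\xi_N$ are independent standard Gaussian variables, independent of $Z$.

**Proposition 1.** *Under $\mathcal H_0$, the $N$ sample partial correlations have the same joint distribution as $(Z_j/\|G_j\|)_{j\le N}$.*

Writing $\mathcal B$ for the Beta function, define
$$c_{N,\nu}=\Big\{\frac\nu2\,\mathcal B\Big(\frac12,\frac\nu2\Big)\sqrt{1-N^{-2/\nu}}\Big\}^{2/\nu},\qquad a_{N,\nu}=1-N^{-2/\nu}c_{N,\nu},\qquad b_{N,\nu}=\frac2\nu N^{-2/\nu}c_{N,\nu},$$
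and $F_\nu(x)=\exp\{-(1-2x/\nu)_+^{\nu/2}\}$. The result we strengthen is the following.

**Theorem A** ([9, Theorem 1]; see also [19, Theorem II.4]). *If $\Gamma=I$, then under $\mathcal H_0$,*
$$\lim_{N\to\infty}\ \sup_{n\ge s+3}\left|\Pr\left(\frac{R_{\mathcal M}^2-a_{N,\nu}}{b_{N,\nu}}<x\right)-F_\nu(x)\right|=0\qquad\text{for all }x\in\mathbb R.\tag{1}$$

### 2.2. Null distribution with arbitrarily correlated covariates

We now let the covariance matrix and $\mathcal M$ vary with $p$ in any way such that $N\to\infty$. Let $\Phi$ be the standard normal distribution function and $u_N=\Phi^{-1}\{1-1/(2N)\}$.

**Theorem 1.** *Under $\mathcal H_0$, the following statements are equivalent.*

*(i) The uniform limit (1) holds.*

*(ii) For all $x\in\mathbb R$, $\ \Pr\{u_N(\max_j|Z_j|-u_N)\le x\}\to\exp(-e^{-x})$.*

*(iii) $\sqrt{\ln N}\,\big(\mathrm E\max_j|\xi_j|-\mathrm E\max_j|Z_j|\big)\to0$.*

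**Remark 1.** The main implication is (ii) $\Rightarrow$ (i). It cannot be obtained by a Gaussian approximation, because for fixed $n$ the limit $F_\nu$ is of Weibull type. In that regime a large partial correlation arises from a small value of $\|W_j\|$ rather than from a large value of $|Z_j|$.

Theorem 1 follows from a finite-sample bound that treats one significance level at a time. For $q\in(0,1)$, define $t=t(\nu,q)$ and $u=u(q)$ by
$$\Pr(|Z_1|>t\|W_1\|)=\Pr(|Z_1|>u)=q ,$$
and set
$$P_\nu(q)=\Pr(|Z_j|\le t\|W_j\|\text{ for all }j),\qquad P_\infty(q)=\Pr(|Z_j|\le u\text{ for all }j).$$
By Proposition 1, $P_\nu(q)=\Pr\{R^2_{\mathcal M}\le t^2/(1+t^2)\}$ under $\mathcal H_0$. Both probabilities equal $(1-q)^N$ when $\Gamma=I$. The error of the independence approximation in the Gaussian problem is
$$D(q)=P_\infty(q)-(1-q)^N ,$$
which is nonnegative by Šidák's inequality.

**Theorem 2.** *For each $K\ge1$ there are constants $C$ and $N_0$, depending only on $K$, with the following property. For all $N\ge N_0$, every $N\times N$ correlation matrix $\Gamma$, and every $q$ with $1/K\le Nq\le K$,*
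$$D(q)\ \le\ \sup_{\nu\ge1}\big|P_\nu(q)-(1-q)^N\big|\ \le\ C\big\{D(q)^{1/2}+(\ln N)^{-1/20}\big\}.$$

Take $q=1-(1-\alpha)^{1/N}$ for a fixed level $\alpha\in(0,1)$. Theorem 2 then says that the test calibrated under independence has asymptotic size $\alpha$, uniformly in $n$, if and only if the corresponding Gaussian test has asymptotic size $\alpha$. Since $\sqrt\nu\,Z_j/\|W_j\|$ is a Student statistic, the same holds for the maximal $t$-statistic.

The next result gives the limit distribution of the $k$th largest absolute partial correlation for each fixed $k$.

**Corollary 1.** *Suppose that $\mathcal H_0$ and the equivalent conditions of Theorem 1 hold. Fix $\lambda>0$ and let $q=\lambda/N$. Then the number of squared sample partial correlations exceeding $t^2/(1+t^2)$ converges in total variation to the Poisson distribution with mean $\lambda$, uniformly in $n\ge s+3$.*

### 2.3. Null distribution with structured covariates

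Condition (ii) involves only one Gaussian vector, and it is often easy to check.

**Corollary 2.** *Suppose that $\mathcal H_0$ holds and $N\to\infty$.*

*(a) If the correlation matrix of $\mathbf X$ has all its eigenvalues in $[\kappa,N^{\kappa/2}]$ for a fixed $\kappa\in(0,1]$, then (1) holds.*

*(b) If the covariates have a common correlation $\rho=\rho_p\in[0,1)$, then (1) holds if and only if $\rho\ln N/(1+s\rho)\to0$.*

*(c) Fix $\gamma,\rho\in(0,1)$. Let $\Gamma$ be block diagonal, with equal blocks of size $N^{\gamma+o(1)}$ and correlation $\rho$ within each block. Then (1) holds if $\gamma+\rho<1$ and fails if $\gamma+\rho>1$.*

Part (a) covers the autoregressive designs in Example 2 of [9]. Part (b) shows that conditioning helps: for fixed $\rho>0$, the limit (1) is valid exactly when $s/\ln N\to\infty$. In part (c), the pairwise bound (12) in the Appendix diverges when $\gamma>(1-\rho)/(1+\rho)$, whereas (1) continues to hold for all $\gamma<1-\rho$.

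## 3. Discussion

We have characterized the Gaussian designs for which the independence approximation to the maximal partial correlation is valid uniformly in the sample size. The question reduces to the expected maximum of one Gaussian vector.

Some limitations should be noted. As in Theorem 1 of [9], the candidate set is non-random, so our results do not account for the selection of $\mathcal M$ from the data. The necessity of our condition refers to uniformity in $n$; we do not claim it is necessary along a particular sequence of small sample sizes. We have not optimized the exponents in Theorem 2, and we do not describe the limit distribution when condition (ii) fails.

## Appendix. Proofs

### A.1. Preliminaries

Write $\phi$ for the standard normal density and $\psi(x)=\Pr(|Z_1|>x)$. Let $\phi_r$ be the standard bivariate normal density with correlation $r$, so that
$$\phi_r(u,u)=\frac{e^{-u^2/(1+r)}}{2\pi\sqrt{1-r^2}} .$$
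We use two classical results.

**Šidák's theorem** [18]. The probability $\Pr\{|\tau_jZ_j+(1-\tau_j^2)^{1/2}\xi_j|\le x_j\text{ for all }j\}$ is nondecreasing in each $\tau_j\in[0,1]$. In particular, $\Pr(|Z_j|\le x_j\text{ for all }j)\ge\prod_j\{1-\psi(x_j)\}$, which is Šidák's inequality.

**Plackett's identity** [15]. If $J$ is the distribution function of $\mathcal N(0,\Omega)$ for a nonsingular correlation matrix $\Omega$, then $\partial J/\partial\Omega_{kl}=\partial_k\partial_lJ$ for $k\ne l$.

The last derivative is a bivariate density times a conditional probability, so
$$0\le\partial_k\partial_lJ(z)\le\phi_{\Omega_{kl}}(z_k,z_l),\qquad k\neq l.\tag{2}$$
From $0\le e^{-x}-(1-x)\le x^2/2$ and the monotonicity of Mills' ratio, respectively,
$$\prod_j(1-x_j)\ge\exp\Big(-\sum_jx_j\Big)-\frac12\sum_jx_j^2,\qquad x_j\in[0,1],\tag{3}$$
$$\psi(y)\le\psi(x)\,e^{-(y^2-x^2)/2},\qquad y\ge x\ge0.\tag{4}$$

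In Sections A.2–A.4, $\lambda=Nq$ lies in $[1/K,K]$, $N$ is large in terms of $K$, and $C$ denotes constants depending only on $K$. Then $u^2\sim2\ln N$, $\phi(u)\le uq$, and $0\le e^{-\lambda}-(1-q)^N\le C/N$. We drop the argument $q$ and put
$$\eta=D^{1/2}+1/\ln N .$$
A superscript $S$ means that only the indices $j\in S$ are used. By the union bound,
$$P_\nu\le P_\nu^S\le P_\nu+q|S^c|,\qquad 1\le\nu\le\infty.\tag{5}$$
Finally, write $Z_j=\langle v_j,g\rangle$, where $g\sim\mathcal N(0,I_N)$ and the $v_j$ are unit vectors with $\langle v_i,v_j\rangle=\Gamma_{ij}$.

**Proof of Proposition 1.** Let $\mathbf e_j\in\mathbb R^n$ contain the standardized errors of the population regression of $X_j$ on $X_{\mathcal M}$ and a constant. These vectors are jointly Gaussian with $\operatorname{cov}(\mathbf e_i,\mathbf e_j)=\Gamma_{ij}I_n$. They are independent of the active columns and of the noise vector $\boldsymbol\varepsilon$. Also, $\mathbf r_j$ is a positive multiple of $(I-P_{\mathcal M})\mathbf e_j$, and under $\mathcal H_0$ we have $\mathbf r=(I-P_{\mathcal M})\boldsymbol\varepsilon\neq0$ almost surely.

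Condition on the active columns and $\boldsymbol\varepsilon$. The range of $I-P_{\mathcal M}$ has dimension $\nu+1$ almost surely. Choose an orthonormal basis of it that starts with $\mathbf r/\|\mathbf r\|$. In this basis the vectors $(I-P_{\mathcal M})\mathbf e_j$ are distributed as the $G_j$. ∎

### A.2. Comparison with the Gaussian maximum

When $\Omega$ has no negative entries, the following lemma is due to Neeman [14]. The new point is that each negative entry costs at most its own two-variable defect.

**Lemma 1.** *Let $\Omega$ be a correlation matrix, and let $V_1,\dots,V_M\in\mathbb R^m$ be centered jointly Gaussian vectors with $\operatorname{cov}(V_k,V_l)=\Omega_{kl}I_m$. Let $\zeta\sim\mathcal N(0,\Omega)$. Let $A\subset\mathbb R^m$ be a Borel set with Lebesgue-null boundary and $\Pr(V_1\in A)=1-\Phi(u)$. Then*
$$\Pr(V_k\notin A\ \forall k)\le\Pr(\zeta_k\le u\ \forall k)+\sum_{k<l:\ \Omega_{kl}<0}\big\{\Pr(V_k\in A,V_l\in A)-\Pr(\zeta_k>u,\zeta_l>u)\big\}.$$

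**Proof.** Replacing $\Omega$ by $(1-\epsilon)\Omega+\epsilon I$ and letting $\epsilon\to0$, we may assume that $\Omega$ is nonsingular. Let $J$ be the distribution function of $\zeta$. We have
$$\partial_kJ(z)=\phi(z_k)\Pr(\zeta_l-\Omega_{kl}\zeta_k\le z_l-\Omega_{kl}z_k\ \ \forall l\ne k).$$
The probability does not change when $z$ moves along the $k$th column of $\Omega$. Hence
$$\sum_l\Omega_{kl}\,\partial_k\partial_lJ(z)=-z_k\,\partial_kJ(z).\tag{6}$$

Let $f:\mathbb R^m\to(0,1)$ be smooth and constant outside a compact set. For $\tau\in[0,1]$ define
$$h(\tau,x)=\Phi^{-1}\{\mathrm Ef(x+\sqrt{1-\tau}\,V_1)\}.$$
This function is bounded with bounded derivatives, and the heat equation gives $\partial_\tau h+\frac12\Delta h=\frac12h\|\nabla h\|^2$.

Let $B_1,\dots,B_M$ be Brownian motions in $\mathbb R^m$ with cross-variation $\Omega_{kl}I_m\,d\tau$. Write $h_k$ and $\nabla h_k$ for the values of $h$ and $\nabla h$ at $(\tau,B_k(\tau))$, and put $\Psi(\tau)=\mathrm EJ(h_1,\dots,h_M)$. By Itô's formula and (6),
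$$\begin{aligned}\Psi'(\tau)&=\frac12\,\mathrm E\Big\{\sum_kh_k\,\partial_kJ\,\|\nabla h_k\|^2+\sum_{k,l}\Omega_{kl}\,\partial_k\partial_lJ\,\langle\nabla h_k,\nabla h_l\rangle\Big\}\\&=-\frac12\sum_{k<l}\Omega_{kl}\,\mathrm E\big(\partial_k\partial_lJ\,\|\nabla h_k-\nabla h_l\|^2\big).\end{aligned}$$
Let $\Psi_{kl}$ be the same quantity for the pair $(k,l)$ alone. The same formula gives
$$\Psi_{kl}'(\tau)=-\tfrac12\,\Omega_{kl}\,\mathrm E\big\{\phi_{\Omega_{kl}}(h_k,h_l)\|\nabla h_k-\nabla h_l\|^2\big\}.$$
By (2), the terms of $\Psi'$ with $\Omega_{kl}\ge0$ are nonpositive, and each remaining term is at most $\Psi'_{kl}$. Therefore
$$\Psi(1)-\Psi(0)\le\sum_{k<l:\ \Omega_{kl}<0}\{\Psi_{kl}(1)-\Psi_{kl}(0)\}.$$

Now let $f\to\mathbf 1_{A^c}$ in $L^1$ of the Gaussian measure. The copula $J\{\Phi^{-1}(x_1),\dots,\Phi^{-1}(x_M)\}$ is Lipschitz on $[0,1]^M$ and equals $\prod_kx_k$ on $\{0,1\}^M$. Thus $\Psi(1)\to\Pr(V_k\notin A\ \forall k)$ and $\Psi(0)\to\Pr(\zeta_k\le u\ \forall k)$, and likewise for each pair. Since the marginal probabilities agree, the limit of $\Psi_{kl}(1)-\Psi_{kl}(0)$ is the term in braces in the statement. ∎

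**Lemma 2.** *For every $\nu\ge1$ and every index set $S$,*
$$P_\nu^S\le P_\infty^S+2q^2u^2\sum_{i,j\in S,\ i\ne j}|\Gamma_{ij}| .$$

**Proof.** Let $A=\{(z,w):z>t\|w\|\}$. This is a cone over a spherical cap, and its Gaussian measure is $q/2$. We first show that standard Gaussian vectors $V,V'$ with cross-covariance $rI_{\nu+1}$, $r\le0$, satisfy
$$\Pr(V\in A,\,V'\in A)\le q^2/4.\tag{7}$$
For $r=-1$ the probability is zero, so assume $r>-1$. Let $U,U'$ be the directions of $V,V'$. In polar coordinates, their density relative to two independent uniform directions is $k(\langle U,U'\rangle)$, where
$$k(x)\propto\int_0^\infty\!\!\int_0^\infty(yy')^{\nu}\exp\Big\{-\frac{y^2+y'^2-2ryy'x}{2(1-r^2)}\Big\}\,dy\,dy' .$$
This function is nonincreasing in $x$.

By rotation invariance, we may replace the axis of the cone by an independent uniform direction. The left side of (7) then becomes $\mathrm E\,\ell(\langle U,U'\rangle)$. Here $\ell(x)$ is the uniform measure of the intersection of two such caps whose centers have inner product $x$.

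The function $\ell$ is nondecreasing. Indeed, let $A_v$ be the cap centered at $v$, and suppose $\langle e,v\rangle>\langle e,v'\rangle$. The reflection exchanging $v$ and $v'$ maps $A_{v'}\setminus A_v$ onto $A_v\setminus A_{v'}$ and increases the inner product with $e$ on this set. So $A_e\cap A_v$ has at least the measure of $A_e\cap A_{v'}$.

Let $\mathrm E_0$ denote expectation for independent directions. Chebyshev's association inequality gives $\mathrm E_0(k\ell)\le\mathrm E_0k\,\mathrm E_0\ell=q^2/4$, which is (7).

Apply Lemma 1 to the vectors $\pm G_j$, $j\in S$. Its two main probabilities are $P_\nu^S$ and $P_\infty^S$. A pair $(G_j,-G_j)$ contributes zero. Each $i<j$ with $\Gamma_{ij}\ne0$ gives exactly two pairs with negative correlation, equal to $-|\Gamma_{ij}|$. By (7) and Plackett's identity, each of them contributes at most
$$\int_{-|\Gamma_{ij}|}^0\phi_r(u,u)\,dr\le\phi(u)^2\arcsin|\Gamma_{ij}|\le2q^2u^2|\Gamma_{ij}| .\qquad∎$$

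### A.3. Consequences of a small Gaussian error

**Lemma 3.** *There is an index set $S$ with $|S^c|\le C\eta N$ such that:*

*(a) $\sum_{i,j\in S}|\Gamma_{ij}|\le C\eta N^2/\ln N$;*

*(b) $1-\Gamma_{ij}^2\ge(\ln N)^{-3}$ for all distinct $i,j\in S$;*

*(c) for each $i\in S$, at most $N^{0.9}$ indices $j$ have $|\Gamma_{ij}|\ge0.995$.*

**Proof.** We obtain each property by deleting at most $C\eta N$ indices. The set $S$ consists of the indices that survive all three deletions.

*Step 1: a conditional mean is nearly constant.* Let $\tilde Z_j=(Z_j+\xi_j)/\sqrt2$, $\pi_j=\Pr(|\tilde Z_j|>u\mid g)$ and $\Lambda=\sum_j\pi_j$. Then $\mathrm E\Lambda=\lambda$. By Šidák's theorem and (3),
$$e^{-\lambda}+D\ge P_\infty\ge\mathrm E\prod_j(1-\pi_j)\ge\mathrm Ee^{-\Lambda}-\tfrac12N\,\mathrm E\pi_1^2 .$$
Here $\mathrm E\pi_1^2$ is the probability that two standard Gaussian variables with correlation $1/2$ both exceed $u$ in absolute value. On that event their sum or their difference exceeds $2u$ in absolute value. Hence $\mathrm E\pi_1^2\le2\psi(2u/\sqrt3)=N^{-4/3+o(1)}$. Applying $e^y-1-y\ge y_+^2/2$ with $y=\lambda-\Lambda$, we get
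$$\mathrm E(\lambda-\Lambda)_+^2\le2e^\lambda(\mathrm Ee^{-\Lambda}-e^{-\lambda})\le C\eta^2.\tag{8}$$

*Step 2: a change of measure.* Let $H$ be positive semidefinite with $\operatorname{tr}H^2\le1$, and put $d_j=u^2v_j^\top Hv_j$. We claim that
$$\frac1N\sum_j\frac{d_j}{1+d_j}\le\delta,\tag{9}$$
where $\delta=C_1\eta$ and $C_1$ depends only on $K$.

Let $L=\det(I+H)^{1/2}\exp(-g^\top Hg/2)$ be the density of $\mathcal N\{0,(I+H)^{-1}\}$ relative to the law of $g$. If $\mu_k$ are the eigenvalues of $H$, then
$$\mathrm EL^2=\prod_k\Big(1+\frac{\mu_k^2}{1+2\mu_k}\Big)^{1/2}\le e^{1/2}.$$
Since $(I+H)^{-1}\preceq I-H/2$, the variance of $\tilde Z_j$ under the new measure is at most $1-d_j/(4u^2)$. So (4) gives $\mathrm E(L\pi_j)\le qe^{-d_j/8}$. Using $1-e^{-d/8}\ge d/\{8(1+d)\}$, the Cauchy–Schwarz inequality and (8), we find
$$\frac q8\sum_j\frac{d_j}{1+d_j}\le\mathrm E\{L(\lambda-\Lambda)\}\le\big\{\mathrm EL^2\ \mathrm E(\lambda-\Lambda)_+^2\big\}^{1/2}\le C\eta .$$
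This proves (9).

*Step 3: proof of (a).* For $w\in[0,1]^N$, let $H=u^2(N\delta)^{-1}\sum_jw_jv_jv_j^\top$ and $d_j=u^2v_j^\top Hv_j$. By Brouwer's fixed point theorem, we can choose $w$ so that $w_j=1/(1+d_j)$ for all $j$. For this choice,
$$\sigma^2:=\operatorname{tr}H^2=\frac{u^4}{N^2\delta^2}\sum_{i,j}w_iw_j\Gamma_{ij}^2=\frac1{N\delta}\sum_j\frac{d_j}{1+d_j}=\frac1{N\delta}\sum_j(1-w_j).$$
Suppose $\sigma>1$, and apply (9) to $H/\sigma$. Since $d/(\sigma+d)\ge d/\{\sigma(1+d)\}$, we obtain $\delta\sigma\le\delta$, a contradiction. Hence $\sigma\le1$.

It follows that $S_0=\{j:w_j\ge1/2\}$ omits at most $2N\delta$ indices, and that $\sum_{i,j\in S_0}\Gamma_{ij}^2\le4N^2\delta^2/u^4$. The Cauchy–Schwarz inequality now gives (a).

*Step 4: proof of (b).* For an index set $T$, let $e(T)=P_\infty^{T^c}-P_\infty$. This is the probability that $|Z_j|>u$ for some $j\in T$ and for no $j\notin T$. Šidák's inequality gives $P_\infty^{T^c}\ge(1-q)^{N-|T|}\ge(1-q)^N(1+q|T|)$. Consequently,
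$$|T|\le CN\{D+e(T)\}.\tag{10}$$

Take a maximal family of disjoint pairs $\{i,j\}$ with $1-\Gamma_{ij}^2<(\ln N)^{-3}$, and let $T$ contain one index from each pair. For such a pair, Plackett's identity gives
$$\Pr(|Z_i|>u\ge|Z_j|)\le2\int_{|\Gamma_{ij}|}^1\phi_r(u,u)\,dr\le\frac{e^{-u^2/2}}{\pi}\arccos|\Gamma_{ij}|\le\frac{Cq}{\ln N}.$$
So $e(T)\le C/\ln N$, and $|T|\le C\eta N$ by (10). Deleting both indices of every pair gives (b), by maximality.

*Step 5: proof of (c).* Use the pseudometric $\operatorname{dist}(i,j)=\min_\pm\|v_i\pm v_j\|$. Then $|\Gamma_{ij}|\ge0.995$ is equivalent to $\operatorname{dist}(i,j)\le0.1$. Let $T$ be the set of indices violating (c), and let $T_0$ be a maximal subset of $T$ with pairwise distances greater than $0.2$.

The balls of radius $0.1$ around points of $T_0$ are disjoint, so $|T_0|\le N^{0.1}$. Every $j\in T$ is within $0.2$ of some $i\in T_0$. If $|Z_j|>u$, then either $|Z_i|>u/2$ or $|Z_j\pm Z_i|>u/2$ for the minimizing sign. Therefore
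$$e(T)\le N^{0.1}\psi(u/2)+N\psi(5u/2)\le N^{-0.1}.$$
By (10), $|T|\le C\eta N$, and we delete $T$. ∎

### A.4. Proof of Theorem 2

We need one more lemma. The map in its proof comes from Bang's argument [2]; see [1] for its use in volume estimates.

**Lemma 4.** *For all $\omega_1,\dots,\omega_N\ge0$,*
$$\Pr(|Z_j|\ge\omega_j\text{ for all }j)\ge\exp\Big(-\sqrt{2/\pi}\sum_j\omega_j-\frac12\sum_{i,j}\omega_i\omega_j|\Gamma_{ij}|\Big).$$

**Proof.** For $x\in\mathbb R^N$, let $y(x)$ maximize $\|x+y\|$ over the vectors $y=\sum_j\sigma_j\omega_jv_j$ with $\sigma_j=\pm1$. Ties are broken by a fixed ordering. Changing one sign cannot increase the norm, which gives $|\langle x+y(x),v_j\rangle|\ge\omega_j$ for every $j$.

Adding the optimality inequalities at $x$ and $x'$ gives $\langle x-x',y(x)-y(x')\rangle\ge0$. Hence the map $x\mapsto x+y(x)$ is injective. It is a translation on each of finitely many Borel sets. Its image therefore has Gaussian measure
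$$\mathrm E\exp\{-\langle g,y(g)\rangle-\|y(g)\|^2/2\}.$$
Now use $\langle g,y(g)\rangle\le\sum_j\omega_j|Z_j|$, $\ \|y(g)\|^2\le\sum_{i,j}\omega_i\omega_j|\Gamma_{ij}|$, and Jensen's inequality. ∎

**Proof of Theorem 2.** As $\nu\to\infty$ with $N$ fixed, $t\sqrt\nu\to u$ and $\|W_j\|/\sqrt\nu\to1$ in probability. So $P_\nu\to P_\infty$, which gives the left inequality. For the right inequality, let $S$ be the set in Lemma 3.

*Upper bound.* By (5), Lemma 2 and Lemma 3(a), for every $\nu$,
$$P_\nu\le P_\nu^S\le P_\infty^S+C\eta\le P_\infty+C\eta\le(1-q)^N+C\eta .$$

*Lower bound for $\nu>0.3\ln\ln N$.* Put $\psi_j=\psi(t\|W_j\|)$, so that $\mathrm E\psi_j=q$. Apply Šidák's inequality conditionally on the $W_j$, and then (3) and Jensen's inequality:
$$P_\nu\ge\mathrm E\prod_j(1-\psi_j)\ge e^{-\lambda}-\tfrac12N\,\mathrm E\psi_1^2 .$$
Considering the sum and difference of two independent standard Gaussian variables gives $\psi(x)^2\le2\psi(\sqrt2x)$. The density of $|Z_1|/\|W_1\|$ is proportional to $(1+y^2)^{-(\nu+1)/2}$. A change of variable then yields
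$$\mathrm E\psi_1^2\le2\Pr(|Z_1|>\sqrt2\,t\|W_1\|)\le2\sqrt2\,q\Big(1+\frac{t^2}{1+t^2}\Big)^{-\nu/2}\le2\sqrt2\,q\,2^{-\min(\nu,\nu t^2)/4},$$
where we used $1+x\ge2^x$ on $[0,1]$.

Since $\psi$ is convex and decreasing on $[0,\infty)$, we have $\psi(u)=\mathrm E\psi_1\ge\psi(t\sqrt\nu)$. Hence $\nu t^2\ge u^2$. As $0.3(\ln2)/4>1/20$, we conclude that $P_\nu\ge e^{-\lambda}-C(\ln N)^{-1/20}$.

*Lower bound for $\nu\le0.3\ln\ln N$.* Let $\theta=1/t$. We have
$$q\ge\Pr(|Z_1|>1)\Pr(|Z_1|<\theta/\sqrt\nu)^\nu ,$$
so $\Pr(|Z_1|<\theta/\sqrt\nu)\le(4q)^{1/\nu}$. The right side tends to zero faster than any power of $1/\ln N$. Thus $\theta\le1/\ln N$ for large $N$.

Let $\Upsilon(z)$ be $(2\pi)^{-\nu/2}$ times the volume of the ball of radius $\theta|z|$ in $\mathbb R^\nu$, and put $\bar q=\mathrm E\Upsilon(Z_1)$. Since $\Upsilon(z)$ is proportional to $|z|^\nu$,
$$q\ge\mathrm E\{\Upsilon(Z_1)e^{-\theta^2Z_1^2/2}\}=\bar q\,(1+\theta^2)^{-(\nu+1)/2}.$$
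Hence $N\bar q\le\lambda+C/\ln N$. Moreover, $\mathrm E\Upsilon(Z_1)^2\le2^\nu\bar q^2$. Indeed, the ratio $\mathrm EZ_1^{2\nu}/(\mathrm E|Z_1|^\nu)^2$ equals $\pi/2$ for $\nu=1$ and $3$ for $\nu=2$. It is multiplied by $(2\nu+1)(2\nu+3)/(\nu+1)^2<4$ when $\nu$ increases by two.

Split $W_j=(W_j',W_j'')\in\mathbb R^{\nu-1}\times\mathbb R$, where $W_j'$ is absent if $\nu=1$. Define
$$\omega_j=(\theta^2Z_j^2-\|W_j'\|^2)_+^{1/2}.$$
Then $|Z_j|\le t\|W_j\|$ if and only if $|W_j''|\ge\omega_j$. The vector $(W_j'')_j$ is $\mathcal N(0,\Gamma)$ and independent of $(\omega_j)_j$. Lemma 4, applied conditionally, and Jensen's inequality give
$$P_\nu^S\ge\exp\Big(-\sqrt{2/\pi}\,N\,\mathrm E\omega_1-\frac12\sum_{i,j\in S}|\Gamma_{ij}|\,\mathrm E\omega_i\omega_j\Big).\tag{11}$$

Slicing the ball along its last coordinate shows that
$$\Upsilon(z)=\sqrt{2/\pi}\,(2\pi)^{-(\nu-1)/2}\int_{\mathbb R^{\nu-1}}(\theta^2z^2-\|w\|^2)_+^{1/2}\,dw .$$
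Bound the densities of $W_j'$ and $(W_i',W_j')$ by their maxima, and use $\omega_j\le\theta|Z_j|$ and the Cauchy–Schwarz inequality. For distinct $i,j\in S$ this gives
$$\sqrt{2/\pi}\,\mathrm E\omega_j\le\bar q,\qquad\mathrm E\omega_j^2\le\sqrt{\pi/2}\;\theta\,2^{\nu/2}\bar q,\qquad\mathrm E\omega_i\omega_j\le\frac\pi2\,2^\nu\bar q^2(1-\Gamma_{ij}^2)^{-\nu/2}.$$

We split the double sum in (11) into three parts.

- The diagonal terms contribute at most $C2^{\nu/2}/\ln N$.
- If $|\Gamma_{ij}|<0.995$, then $2(1-\Gamma_{ij}^2)^{-1/2}<21$. By Lemma 3(a), these pairs contribute at most $C\,21^\nu/\ln N$.
- By Lemma 3(b) and (c), the remaining pairs contribute at most $CN^{-0.1}2^\nu(\ln N)^{3\nu/2}=N^{-0.1+o(1)}$.

Since $0.3\ln21<0.92$, the total is at most $C(\ln N)^{-1/20}$. By (11) and (5),
$$P_\nu\ge e^{-\lambda}-C\{\eta+(\ln N)^{-1/20}\}.$$
Together, the three bounds prove the theorem. ∎

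### A.5. Proof of Theorem 1

The union bound gives $|P_\infty(q)-P_\infty(q')|\le N|q-q'|$. Also, $N\psi(u_N+x/u_N)\to e^{-x}$. Therefore (ii) is equivalent to

(ii′) $D(\lambda/N)\to0$ for every $\lambda>0$.

*(ii′) implies (i).* By Theorem 2, $\sup_\nu|P_\nu(\lambda/N)-e^{-\lambda}|\to0$ for each $\lambda$. The probabilities are monotone in $\lambda$, and $e^{-\lambda}$ decreases continuously from $1$ to $0$. Using a finite grid of values of $\lambda$, we obtain
$$\sup_{\nu\ge1}\ \sup_{0<q<1}|P_\nu(q)-(1-q)^N|\to0 .$$
Thus the Kolmogorov distance between the laws of $R_{\mathcal M}$ under $\Gamma$ and under $I$ tends to zero, uniformly in $n$. Theorem A now gives (i).

*(i) implies (ii′).* For fixed $\Gamma$, the convergence $P_\nu(q)\to P_\infty(q)$ is uniform in $q$, by monotonicity and continuity of the limit. For each model in the sequence, choose $\nu\ge N$ so large that $\sup_q|P_\nu(q)-P_\infty(q)|\le1/N$. Along this choice, $F_\nu(x)\to\exp(-e^{-x})$.

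Let $q_N=\Pr(Z_1^2/\|G_1\|^2\ge a_{N,\nu}+b_{N,\nu}x)$. Theorem A gives $(1-q_N)^N\to\exp(-e^{-x})$, so $Nq_N\to e^{-x}$. Statement (i) gives $P_\infty(q_N)\to\exp(-e^{-x})$. Hence (ii′) holds with $\lambda=e^{-x}$.

*(ii) is equivalent to (iii).* Let $H_N$ and $H_N^0$ be the distribution functions of $u_N(\max_j|Z_j|-u_N)$ and $u_N(\max_j|\xi_j|-u_N)$. Then $H_N^0(x)\to\exp(-e^{-x})$, and $H_N\ge H_N^0$ by Šidák's inequality. Moreover $u_N\sim\sqrt{2\ln N}$, and
$$u_N\big(\mathrm E\max_j|\xi_j|-\mathrm E\max_j|Z_j|\big)=\int_{-\infty}^\infty\{H_N(x)-H_N^0(x)\}\,dx .$$
If the integral tends to zero, monotonicity and continuity of the limit give (ii).

Conversely, assume (ii). For $x\ge0$, the integrand is at most $N\psi(u_N+x/u_N)\le e^{-x}$, by (4). Marginals of log-concave functions are log-concave [16], so $H_N$ is log-concave. Since $\ln H_N(1)-\ln H_N(0)\to1-e^{-1}>1/2$, we get $H_N(x)\le e^{x/2}$ for all $x\le0$ once $N$ is large. Dominated convergence gives (iii). ∎

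### A.6. Proofs of the corollaries

**Proof of Corollary 1.** Šidák's theorem, with $\tau_j=0$ for $j\notin S$, gives $P_\infty\ge P_\infty^S(1-q)^{N-|S|}$. Hence, uniformly in $S$,
$$P_\infty^S-(1-q)^{|S|}\le D(1-q)^{-N}\to0 .$$
Fix $z\in(0,1)$. Applying Theorem 2 to submatrices shows that $P_\nu^S-(1-q)^{|S|}\to0$, uniformly over $\nu$ and over sets with $|S|\ge zN/2$.

Let $Q$ be the number of exceedances. Let $S$ contain each index independently with probability $z$, independently of the data. Then
$$\mathrm E(1-z)^Q=\mathrm EP_\nu^S=(1-zq)^N+o(1)\to e^{-\lambda z},$$
uniformly in $\nu$. So $Q$ converges to the Poisson law along every sequence of sample sizes. For integer-valued variables this is convergence in total variation. ∎

**Proof of Corollary 2.** Fix $\lambda>0$ and let $q=\lambda/N$. We first recall the comparison bound of Berman [3]. Interpolate linearly between the correlation matrices of $(\xi,-\xi)$ and $(Z,-Z)$, regularized as in Lemma 1. By Plackett's identity and (2), only increasing entries contribute positively. This gives
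$$D\le\sum_{i\ne j}\int_0^{|\Gamma_{ij}|}\phi_r(u,u)\,dr\le C\ln N\sum_{i\ne j}|\Gamma_{ij}|\,N^{-2/(1+|\Gamma_{ij}|)}.\tag{12}$$

(a) Standardize the covariates. The conditional covariance matrix of the inactive ones has eigenvalues in $[\kappa,N^{\kappa/2}]$ and diagonal entries in $[\kappa,1]$. So the eigenvalues of $\Gamma$ lie in $[\kappa,N^{\kappa/2}/\kappa]$. It follows that $|\Gamma_{ij}|\le1-\kappa$ for $i\ne j$, and $\sum_{i,j}\Gamma_{ij}^2\le N^{1+\kappa/2}/\kappa$.

By the Cauchy–Schwarz inequality, pairs with $|\Gamma_{ij}|\le0.1$ contribute $O(N^{7/4-20/11}\ln N)$ to (12). The other pairs contribute $O(N^{1+\kappa/2-2/(2-\kappa)}\ln N)$. Both exponents are negative, so (ii′) holds.

(b) The off-diagonal entries of $\Gamma$ equal $\rho_s=\rho/(1+s\rho)$. If $\rho_s\ln N\to0$, then (12) gives $D\le C(\rho_s\ln N)e^{2\rho_s\ln N}\to0$. Conversely, if $D\to0$, then Lemma 3 gives $|S|\sim N$, and its part (a) gives $\rho_s\ln N\le C\eta\to0$.

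(c) This is the familiar computation for a two-level random energy model [6]. Let $k$ be the block size. Within the first block write $Z_j=\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_j$ with independent standard Gaussian $\zeta_j$, and let $Q$ count the indices in that block with $|Z_j|>u$. By symmetry,
$$\Pr(Q\ge1)=kq\vartheta,\qquad\vartheta=\mathrm E(1/Q\mid|Z_1|>u).$$
Hence $P_\infty=(1-kq\vartheta)^{N/k}=e^{-\lambda\vartheta}+o(1)$.

Given $|Z_1|>u$, we have $|\zeta_0|=\sqrt\rho\,u+O_P(1)$. Given $\zeta_0$ as well, $Q-1$ is binomial with $k-1$ trials and success probability $N^{-(1-\rho)+o_P(1)}$. Its mean is $N^{\gamma+\rho-1+o_P(1)}$. Therefore $\vartheta\to1$ if $\gamma+\rho<1$, and $\vartheta\to0$ if $\gamma+\rho>1$. Theorem 1 completes the proof. ∎
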